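# Optimal Hardness of Approximation for Submodular Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular regression asks for a submodular function that fits a list of labelled sets. We study how well the best fit can be approximated. Our main tool simulates exponentially large linear programs by short labelled samples, in a way that survives the deletion of almost all the examples. This allows us to show that (i) for every $\varepsilon>0$, it is EXPTIME-complete to distinguish a sample that can be fitted perfectly from one in which no submodular function fits an $\varepsilon$ fraction of the examples; (ii) for binary labels, it is EXPTIME-complete to distinguish a perfect fit from the case in which no submodular function improves on a constant predictor; and (iii) for functions with range $[0,1]$, regression to inverse polynomial accuracy is PSPACE-complete. The first two gaps are optimal, and they exclude polynomial-time algorithms unconditionally. In particular, the approximate submodular extension problem of Bhaskar and Kumar cannot be approximated within any factor $2^{\mathrm{poly}(n)}$.

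## 1 Introduction

Submodularity is a standard shape constraint for learning valuations and energy functions [Balcan and Harvey, 2011]. The first computational question about a shape constraint is whether it can be fitted to data. For monotonicity and convexity, least-squares fitting is a convex program of polynomial size. For submodularity, the natural program has a variable for every subset of the ground set. Seshadhri and Vondrák [2014] showed that the obstructions to a perfect fit can be exponentially large. Bhaskar and Kumar [2018] formulated the exact and approximate fitting problems for several classes of set functions. They found the optimal approximation factor for subadditive functions, which is logarithmic, and left the submodular case open.

For learning, the approximate problem is the relevant one. Labels are noisy, some examples are corrupted, and a learner is content with a nearly optimal fit. Hardness of exact fitting does not settle this problem, since a reduction may be destroyed by perturbing or discarding a single example.

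In this work, we simulate succinctly described linear programs by linear inequalities on an unknown submodular function. The simulation runs on a tape that can be placed anywhere in a large pool of cells. This has three consequences. First, even when a perfect fit exists, no efficient algorithm can fit one percent of the examples. Second, even when binary labels can be fitted perfectly, no efficient algorithm can improve on the best constant under squared, absolute, hinge or logistic loss. Third, bounding the range and allowing inverse polynomial error lowers the complexity from EXPTIME to exactly PSPACE. The first result resembles the optimal hardness of fitting linear functions [Guruswami and Raghavendra, 2009]. Unlike that result, it holds for noiseless data and needs no complexity assumption.

## 2 Preliminaries

We collect the notation and the known results that our proofs use.

**Submodular Functions.** Let $V$ be a ground set of size $n$. For $F:2^V\to\mathbb R$ and $v\notin S$, let $\partial_vF(S)=F(S\cup\{v\})-F(S)$. The function $F$ is *submodular* if every $\partial_vF$ is non-increasing, and *monotone* if every $\partial_vF$ is non-negative.

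**Property 1.** *$F$ is submodular if and only if all second differences $\partial_u\partial_vF$, $u\ne v$, are non-positive. Subtracting $M|S\cap A|^2$ from $F(S)$ lowers them by $2M$ for $u,v\in A$ and leaves the others unchanged.*

**Samples and Forms.** A *sample* is a list of examples $(S,y)$, with repetitions allowed. Each set is given by its incidence vector and each label is a rational number written in binary. We say that $F$ *fits* $(S,y)$ if $F(S)=y$. A *form of size $m$* is an expression
$$\ell(F)=\sum_{j=1}^mF(A_j)-\sum_{j=1}^mF(B_j).$$
Adding a constant to $F$ does not change the value of a form.

**Games.** An alternating machine has accepting, rejecting, existential and universal configurations. Those of the last two kinds have two successors. The *winning* configurations form the smallest set that contains the accepting ones, the existential ones with a winning successor, and the universal ones whose successors are both winning.

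**Property 2** [Chandra et al., 1981]. *Each language in EXPTIME has an alternating polynomial-space machine that halts on all computation paths, such that $x$ is in the language if and only if the initial configuration $K_x$ is winning.*

**Property 3** [Shamir, 1992]. *For each language in PSPACE and input $x$, there is a game of $d=\mathrm{poly}(|x|)$ binary moves, made alternately by a prover and by a fair public coin, with a polynomial-time test for accepting transcripts. The optimal acceptance probability is $1$ if $x$ is in the language, and at most $1/2$ otherwise.*

**Combinatorial Lines.** A *template* is a word in $([k]\cup\{*\})^L$ with at least one $*$. Its *line* consists of the $k$ words obtained by replacing every $*$ with the same $j\in[k]$.

**Property 4** (density Hales–Jewett theorem) [Furstenberg and Katznelson, 1991]. *For all $k$ and $\varepsilon>0$ there is an $L$ such that every subset of $[k]^L$ of density at least $\varepsilon$ contains a line.*

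## 3 Review: Fitting Submodular Functions to Data

**Exact Fitting.** By Property 1, the existence of a perfect fit is a linear program with $2^n$ variables. Hence every promise problem below is in EXPTIME. Bhaskar and Kumar [2018] give polynomial-time algorithms when the number of examples is constant or the sets have nearly equal sizes. They also show that any labels on an antichain can be fitted. For the subclass of coverage functions, exact fitting is NP-complete [Bhaskar and Kumar, 2019].

**Approximate Fitting.** The *approximate submodular extension* problem asks for the least $\Lambda\ge1$ such that some submodular $F:2^V\to\mathbb R$ satisfies $y\le F(S)\le\Lambda y$ on all examples. Its analogues for convex and XOS functions are solvable in polynomial time, and its analogue for subadditive functions has approximation threshold $\Theta(\log n)$ [Bhaskar and Kumar, 2018]. Palit and Yoshida [2026] prove a nearly optimal query lower bound for testing submodularity. That result concerns oracle access to a total function, whereas here the algorithm reads all the data.

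## 4 Linear Programs via Submodular Extensions

**Succinct Programs.** Our *variables* are the binary strings and three *parameters* $\theta_1,\theta_2,\theta_3$. The empty string is written $\mathbf 0$, and an *assignment* is a real function $g$ on the variables with $g(\mathbf 0)=0$. A *program* is a fixed polynomial-time Turing machine, possibly with an auxiliary input $x$, that maps each binary string $u$ to four variables $v_1,\dots,v_4$. These specify the constraint
$$g(v_1)+g(v_2)\le g(v_3)+g(v_4).\tag{1}$$
A *solution* satisfies all the constraints. A constraint is *in range $N$* if the machine computes it within $N$ tape cells. When we describe a program, missing terms are $\mathbf 0$, and strings $u$ that name no constraint give $\mathbf 0+\mathbf 0\le\mathbf 0+\mathbf 0$.

**Set Encoding.** Let $H$ be a directed graph without loops. We call its vertices *cells* and distinguish a cell $0$. The label of a cell consists of a tape symbol and an outgoing arc, so any directed cycle through $0$ can serve as a tape. We represent labelings by the 1-of-$L$ encoding used for submodular extensions of multi-label energies [Zhang et al., 2015; Pansari et al., 2018]. An assignment is stored in the values of a function on the correctly encoded tapes. The remaining values are chosen to make the function submodular.

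**Proposition 1.** *For a fixed program, given $x$ and $H$, one can construct in polynomial time a ground set $V$ and forms $\kappa,\tau_1,\tau_2,\tau_3,\delta_*$ and $\delta_e$, one for each arc $e$, with the following properties.*

*(i) Let $\mathcal C$ be a directed cycle of length $N$ through $0$. Define*
$$\eta=\kappa+(8R+5)\Big(\delta_*+\sum_{e\in\mathcal C}\delta_e\Big),$$
*where $R$ is a fixed polynomial in $N+|x|$. For every submodular $F$ we have $\eta(F)\ge0$. Moreover, some assignment with $g(\theta_k)=\tau_k(F)$ violates no constraint in range $N$ by more than $\eta(F)$.*

*(ii) Let $g$ be a solution with $|g|\le B$ on the parameters and on all strings no longer than the number of cells. Then there is a submodular $F$ with $|F|\le B\cdot\mathrm{poly}(|V|)$ and $\tau_k(F)=g(\theta_k)$, on which $\kappa$, $\delta_*$ and all $\delta_e$ vanish.*

*(iii) The sizes of the forms are bounded independently of $H$. Every automorphism $\pi$ of $H$ that fixes $0$ permutes $V$. It maps the terms of $\delta_e$ to the corresponding terms of $\delta_{\pi(e)}$, and fixes the terms of the other forms.*

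(Proof in appendix)

**From Forms to Labels.** The values of the function in part (ii) need not be easy to compute, so we cannot use them as labels. We hide them with new elements, which we call *tags*. Given a form $\ell$ of size $m$, introduce tags $\omega$ and $\alpha_j,\beta_j,\beta'_j$ for $j\in[m]$. Let $\Omega$ be $V$ together with these tags. Define two lists of $2m+1$ sets:
$$\begin{aligned}
P:&\quad A_j\cup\{\alpha_j\}\ \ (j\in[m]),\qquad \{\beta_j,\beta'_j\}\ \ (j\in[m]),\qquad V\cup\{\beta_1,\dots,\beta_m,\omega\};\\
Q:&\quad B_j\cup\{\beta_j\}\ \ (j\in[m]),\qquad \emptyset\ \ (m\text{ times}),\qquad \Omega.
\end{aligned}$$
The sample $D(\ell,b)$ labels the sets of $P$ by $0$, the set $\Omega$ by $-b-2m$, and the other sets of $Q$ by $1$.

**Proposition 2.** *(i) Every submodular $F$ on $2^\Omega$ satisfies $\ell(F)\le\sum_{S\in P}F(S)-\sum_{S\in Q}F(S)$. In particular, if $F$ fits $D(\ell,b)$ then $\ell(F)\le b$.*

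*(ii) Let $F$ be submodular on $2^V$ with $F(\emptyset)=1$ and $\ell(F)=b$. Then the tags can be given additive weights of magnitude $O(m\max|F|)$ so that the resulting submodular function fits $D(\ell,b)$.*

(Proof in appendix)

## 5 Regression with Outliers

We first measure a fit by the fraction of the examples that it matches.

**Proposition 3.** *For every fixed $\varepsilon\in(0,1)$, it is EXPTIME-complete to distinguish between the following cases:*

*(a) a monotone submodular function fits every example;*

*(b) every submodular function fits less than an $\varepsilon$ fraction of the examples.*

(Proof in appendix)

By the time hierarchy theorem, no polynomial-time algorithm approximates the largest fittable fraction within any constant factor. The proof must deal with three ways of spoiling a reduction by discarding examples.

**Discarding the Input.** The examples that describe a given bit of the input may all be lost. We therefore use one program for all inputs, and put the input $x^*$ into the three parameters. From these, the program evaluates $1-(x-x^*)^2$ at every integer $x$. The result is positive only at $x=x^*$.

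**Discarding the Tape.** The examples that mention a given cell may all be lost. We therefore take $H$ to be complete. Any dense set of pairs of cells contains a long path, which provides a tape.

**Discarding Part of a Gadget.** The constraints for one pair of cells use a constant number of examples, and all of them are needed. We take a product of copies of the sample, and recover intact gadgets from combinatorial lines. This use of Property 4 follows the proof of parallel repetition by Verbitsky [1996].

## 6 Regression with Convex Losses

We next allow errors on every example, and charge for their magnitude.

**Proposition 4.** *Given a sample in which half the labels are $0$ and half are $1$, it is EXPTIME-complete to distinguish between the following cases:*

*(a) a submodular function fits every example;*

*(b) every submodular $F$ has $\mu_1\le\mu_0$, where $\mu_y$ is the mean of $F$ over the examples labelled $y$.*

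(Proof in appendix)

**Optimality of Constant Predictors.** Let $\mathcal L(t,y)$ be convex in $t$, with $\mathcal L(t,1)-\mathcal L(t,0)$ non-increasing. The squared, absolute, hinge and logistic losses have these properties. In case (b), Jensen's inequality shows that the risk of $F$ is at least
$$\tfrac12\big[\mathcal L(\mu_1,1)+\mathcal L(\mu_0,0)\big]\ \ge\ \tfrac14\sum_{i=0}^1\big[\mathcal L(\mu_i,1)+\mathcal L(\mu_i,0)\big].$$
The right side is the average risk of two constants, so no submodular function improves on the constants. For example, the optimal mean squared error is $0$ in case (a) and exactly $1/4$ in case (b).

**Approximate Extension.** Replace the labels $0$ and $1$ by $1$ and $\Lambda_0>1$. In case (a), the optimal factor is $1$. In case (b), any feasible factor $\Lambda$ satisfies $\Lambda_0\le\mu_1\le\mu_0\le\Lambda$. Since $\Lambda_0$ may have polynomially many bits, approximate submodular extension is EXPTIME-hard to approximate within $2^{n^c}$ for every fixed $c$.

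## 7 Regression with Bounded Range

The perfect fit in Proposition 4 may take very large values outside the sample. Excluding such functions changes the complexity. For labels in $[0,1]$, let $\mathrm{OPT}$ be the least mean squared error of a submodular $F:2^V\to[0,1]$.

**Proposition 5.** *(i) Given a sample and $\varepsilon>0$, there is a submodular $\hat F:2^V\to[0,1]$ with error at most $\mathrm{OPT}+\varepsilon$ that can be evaluated at any set, uniformly, in space polynomial in the input length and $1/\varepsilon$.*

*(ii) For every fixed $c>0$, it is PSPACE-complete to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge n^{-c}$.*

*Both statements also hold for monotone submodular functions.*

(Proof in appendix)

## 8 Discussion

We have determined the worst-case approximability of submodular regression under two measures of fit, and located its bounded version at PSPACE. Three limitations suggest further work. Proposition 3 counts exact matches with labels of polynomially many bits, and does not give an optimal gap for classification by thresholding. The degree of its reduction depends on $\varepsilon$ through Property 4 and is very large. Finally, Proposition 5 leaves open the complexity of bounded regression at constant accuracy.

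## References

S. Arora, E. Hazan and S. Kale (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*.

M.-F. Balcan and N. Harvey (2011). Learning submodular functions. *STOC*.

U. Bhaskar and G. Kumar (2018). Partial function extension with applications to learning and property testing. arXiv:1812.05821.

U. Bhaskar and G. Kumar (2019). The complexity of partial function extension for coverage functions. arXiv:1907.07230.

A. Chandra, D. Kozen and L. Stockmeyer (1981). Alternation. *JACM*.

H. Furstenberg and Y. Katznelson (1991). A density version of the Hales–Jewett theorem. *Journal d'Analyse Mathématique*.

V. Guruswami and P. Raghavendra (2009). Hardness of learning halfspaces with noise. *SIAM Journal on Computing*.

R. Jain, Z. Ji, S. Upadhyay and J. Watrous (2011). QIP = PSPACE. *JACM*.

D. Palit and Y. Yoshida (2026). Submodularity is barely testable. arXiv:2611.02374.

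P. Pansari, C. Russell and M. P. Kumar (2018). Worst-case optimal submodular extensions for marginal estimation. *AISTATS*.

C. Seshadhri and J. Vondrák (2014). Is submodularity testable? *Algorithmica*.

A. Shamir (1992). IP = PSPACE. *JACM*.

O. Verbitsky (1996). Towards the parallel repetition conjecture. *Theoretical Computer Science*.

J. Zhang, J. Djolonga and A. Krause (2015). Higher-order inference for multi-class log-supermodular models. *ICCV*.

# Appendix

## A Proofs for the Simulation

We first show how one submodular function can hold many others, subject to identities between their restrictions.

Let $U$ be a finite set, and take a finite set of *nodes*. A *link* is a tuple $t=(s,C,s',C',J)$ with nodes $s\ne s'$ and $C,C'\subseteq J\subseteq U$. Let $V$ be the disjoint union of $U$, the nodes and the links. For $F$ on $2^V$ and $X\subseteq U$, write
$$F_s(X)=F(X\cup\{s\}),\qquad \kappa_t(F)=F_s(C)-F_{s'}(C').$$

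**Remark 1.** *There are forms $\delta_t$ of size $8$ with the following properties.*

*(i) For submodular $F$ and every $Y\subseteq U\setminus J$,*
$$|F_s(C\cup Y)-F_{s'}(C'\cup Y)-\kappa_t(F)|\le\delta_t(F).\tag{2}$$

*(ii) Let $f_s:2^U\to[-B,B]$ be submodular for each node $s$. Suppose that for each link, $f_s(C\cup Y)-f_{s'}(C'\cup Y)$ does not depend on $Y\subseteq U\setminus J$. Then there is a submodular $F$ with $F_s=f_s$ for all $s$, $\delta_t(F)=0$ for all $t$, and $|F|\le B\cdot\mathrm{poly}(|V|)$.*

*Proof.* (i) Consider the five sets
$$C\cup\{s\},\quad C\cup\{s,t\},\quad\{t\},\quad C'\cup\{s',t\},\quad C'\cup\{s'\}.\tag{3}$$
Any two consecutive ones are nested, say $K\subset K'$. The function $d(Y)=F(K'\cup Y)-F(K\cup Y)$ is non-increasing, so $|d(Y)-d(\emptyset)|\le d(\emptyset)-d(U\setminus J)$. Let $\delta_t$ be the sum of the four right sides. Telescoping gives (2).

(ii) We define a submodular $f_S$ on $2^U$ for every set $S$ of nodes and links. Put $f_{\{s\}}=f_s$. For a link $t$, put
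$$\begin{aligned}
f_{\{t\}}(X)&=f_s(C\cup(X\setminus J)),\\
f_{\{s,t\}}(X)&=f_{\{t\}}(X)-4B\,|X\cap(J\setminus C)|\,|X|-4B\,|X\cap J|.
\end{aligned}$$
Define $f_{\{s',t\}}$ by the second formula with $C'$ in place of $C$. All these functions are submodular.

We claim that $\partial_vf_{\{s,t\}}\le\min(\partial_vf_{\{t\}},\partial_vf_s)$. The first bound holds because the subtracted terms are non-decreasing. For the second, suppose that $v\in J$ or that $X$ meets $J\setminus C$. Then
$$\partial_vf_{\{s,t\}}(X)\le2B-4B\le\partial_vf_s(X).$$
Otherwise $\partial_vf_{\{s,t\}}(X)=\partial_vf_s(C\cup X)\le\partial_vf_s(X)$. The claim also holds for $s'$, because $f_{\{t\}}(X)$ differs from $f_{s'}(C'\cup(X\setminus J))$ by a constant.

Let $M_1$ bound the magnitude of all marginals of the functions defined so far. Put $f_\emptyset(X)=M_1|X|$, and $f_S(X)=-M_1|X|$ for every remaining $S$. Then $\partial_vf_{S'}\le\partial_vf_S$ whenever $S\subseteq S'$. Define
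$$F(S\cup X)=f_S(X)-M_2(|S|^2-1),\qquad M_2=2\max_{S,X}|f_S(X)|.$$
Second differences within $U$ are non-positive because each $f_S$ is submodular. Those with exactly one element in $U$ are non-positive by the ordering of the marginals. The others are non-positive by the choice of $M_2$. Finally, for each set $K$ in (3) and $Y\subseteq U\setminus J$, the difference $F(K\cup Y)-f_{\{t\}}(Y)$ does not depend on $Y$. Hence $\delta_t(F)=0$. ∎

**Tapes.** Fix a tape alphabet $\Gamma$ containing $0$, $1$ and a blank. Let $W$ consist of the pairs $(e,\gamma)$, where $e$ is an arc of $H$ and $\gamma\in\Gamma$. Let $W_c$ contain the pairs whose arc leaves $c$.

Given $X\subseteq W$, start at cell $0$. While $X\cap W_c$ is a single pair $(e,\gamma)$ at the current cell $c$, follow $e$, stopping upon a return to $0$. If this walk returns to $0$, we call $X$ *valid* and say that it *spells* the word of symbols encountered. Define $\sigma(X)=1$ if the walk stops at a cell with no pair, $\sigma(X)=-1$ if it stops at a cell with several pairs, and $\sigma(X)=0$ otherwise.

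**Remark 2.** *For $w\in W\setminus X$ we have $\sigma(X\cup\{w\})\le\sigma(X)$. If equality holds, then the two sets are both invalid, or are both valid and spell the same word.*

*Proof.* Let $w\in W_c$. If the walk of $X$ does not visit $c$, the two walks coincide. Otherwise $\sigma(X)=1$ when $X\cap W_c$ is empty, and $\sigma(X\cup\{w\})=-1$ when it is not. The inequality follows. In these two cases equality forces a common value $\pm1$, so both sets are invalid. ∎

### Proof of Proposition 1

**Machines.** Consider finite-state machines that move in one direction around a circular tape. A step depends on the state, the current symbol, and whether the current cell is $0$. It rewrites the symbol and follows the arc. A machine starts at cell $0$ and can halt only upon a return to cell $0$. Such machines simulate a Turing machine confined to the same number of cells with polynomial overhead, by using laps of the tape to implement left moves.

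We take four such machines $T_1,\dots,T_4$ with disjoint state sets and with $x$ stored in their states. Each halts with an outcome in $\{h_0,h_1,h_2,h_3\}$. Suppose that the tape has length $N$ and holds, padded with blanks, a string $u$ whose constraint (1) is in range $N$.

- If $v_i$ is a string, $T_i$ leaves $v_i$, padded with blanks, and halts with outcome $h_0$.
- If $v_i=\theta_k$, it leaves a blank tape and halts with outcome $h_k$.

On every other word, all four machines leave a blank tape and halt with outcome $h_0$. We associate the trivial constraint with such words. Let $R=\mathrm{poly}(N+|x|)$ bound the number of steps.

**Nodes and Links.** Let $U=W\cup\{a,p,q\}$ for three new elements $a,p,q$. The nodes are $o,h_0,\dots,h_3$ and the non-halting pairs (state, cell). A halting pair is identified with its outcome. Let $s_i$ be the starting node of $T_i$. There are three kinds of links.

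- *Step links.* Suppose a machine in state $r$ at cell $c$ rewrites $\gamma$ to $\gamma'$ and enters state $r'$. For each arc $e=(c,c')$, include $\big((r,c),\{(e,\gamma)\},(r',c'),\{(e,\gamma')\},W_c\big)$.
- *Exit links.* For $k=1,2,3$, include $t_k^+=(h_k,\{a\},h_0,\{a\},\{a\})$ and $t_k^-=(h_k,\emptyset,h_0,\emptyset,\{a\})$.
- *Entry links.* For each $Z\subseteq\{a,p,q\}$, include $t_Z=(o,Z,s_{i(Z)},Z\cap\{a\},\{a,p,q\})$, with $i(Z)$ as follows.

| $Z$ | $a$ | $apq$ | $ap$ | $aq$ | $p$ | $q$ | $\emptyset$ | $pq$ |
|---|---|---|---|---|---|---|---|---|
| $i(Z)$ | 1 | 2 | 3 | 4 | 1 | 2 | 3 | 4 |
| $\mathrm{sgn}(Z)$ | $-$ | $-$ | $+$ | $+$ | $+$ | $+$ | $-$ | $-$ |

Apply Remark 1. Let $\delta_e$ be the sum of $\delta_t$ over the step links of $e$, and let $\delta_*$ be the sum over the entry and exit links. Put
$$\kappa=\sum_Z\mathrm{sgn}(Z)\,\kappa_{t_Z},\qquad\tau_k=\kappa_{t_k^+}-\kappa_{t_k^-}.$$
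Part (iii) is immediate from the construction.

**Part (i).** Write $\delta=\delta_*(F)+\sum_{e\in\mathcal C}\delta_e(F)$. By (2), each $\delta_t(F)$ in this sum lies in $[0,\delta]$. For a string $v$ of length at most $N$, let $X_v$ be the set of $N$ pairs that spells the padded string along $\mathcal C$. Define
$$g(v)=\partial_aF_{h_0}(X_v)-g_0,\qquad g_0=\partial_aF_{h_0}(X_{\mathbf 0}),\qquad g(\theta_k)=\tau_k(F).$$
Longer strings receive the value $0$.

Let $X$ be the set of $N$ pairs that spells an arbitrary word along $\mathcal C$, and let $v_1,\dots,v_4$ be the variables of its constraint. Submodularity of $F_o$ in $p,q$, at $X$ and at $X\cup\{a\}$, gives $\sum_Z\mathrm{sgn}(Z)F_o(X\cup Z)\ge0$. Applying (2) to the entry links yields
$$\partial_aF_{s_1}(X)+\partial_aF_{s_2}(X)-\partial_aF_{s_3}(X)-\partial_aF_{s_4}(X)\le\kappa(F)+\delta.\tag{4}$$

Now follow the run of $T_i$. Apply (2) to the link of each step, once with $a\in Y$ and once with $a\notin Y$. The term $\kappa_t$ cancels, so the marginal of $a$ at the current node and tape changes by at most $2\delta$. If the outcome is $h_k$ with $k\ge1$, the final tape is $X_{\mathbf 0}$, and the exit links give $|\partial_aF_{h_k}(X_{\mathbf 0})-g_0-\tau_k(F)|\le\delta$. For every outcome we thus have
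$$|\partial_aF_{s_i}(X)-g_0-g(v_i)|\le(2R+1)\delta.$$
Substituting into (4) gives $g(v_1)+g(v_2)-g(v_3)-g(v_4)\le\eta(F)$. A word that begins with a blank followed by a $1$ has the trivial constraint, which shows that $\eta(F)\ge0$.

**Part (ii).** We first define functions $\phi_s(X\cup Z)$ for $X\subseteq W$ and $Z\subseteq\{a,p,q\}$. Let $G(X)=g(v)$ if $X$ is valid and spells a padded string $v$, and let $G(X)=0$ otherwise. With $[\cdot]$ denoting an indicator, put
$$\phi_{h_0}(X\cup Z)=[a\in Z]\,G(X),\qquad\phi_{h_k}(X\cup Z)=[a\in Z]\,\big(G(X)+g(\theta_k)\big).$$

For a non-halting node $s$ of $T_i$, run the machine from $s$ on $X$. A step is possible only if the current cell holds exactly one pair.

- If the run halts at node $h$ with tape $X'$, put $\phi_s(X\cup Z)=\phi_h(X'\cup Z)$.
- If the run is stuck or infinite, put $\phi_s(X\cup Z)=4B\,|Z'\cap\{p,q\}|\,\sigma(X)$. Here $Z'$ is the unique set in the table with $i(Z')=i$ and $Z'\cap\{a\}=Z\cap\{a\}$.

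None of these functions depends on $p$ or $q$. A step changes one symbol and no arc, so it preserves $\sigma(X)$ and $|X|$. Hence the two sides of every step link agree. The two sides of an exit link differ by $g(\theta_k)$ or by $0$. Define
$$\phi_o(X\cup Z)=\phi_{s_{i(Z)}}(X\cup Z)-2B\,[a\in Z]\,|Z\cap\{p,q\}|.$$
The two sides of each entry link then differ by a constant. The signed sum of these constants is $-2B(1+1-0-2)=0$.

A run from $s_i$ halts if and only if $X$ is valid. Let $b_i(X)=g(v_i)$ if $X$ is valid and its word has the constraint $(v_1,\dots,v_4)$, and let $b_i(X)=0$ if $X$ is invalid. Then
$$\phi_o(X\cup Z)=[a\in Z]\,b_{i(Z)}(X)+|Z\cap\{p,q\}|\,\big(4B\sigma(X)-2B[a\in Z]\big).$$
We check the second differences of $\phi_o$ that involve $p$. Those that involve $q$ are symmetric.

- For the pair $p,q$, the second difference is $[a\in Z](b_1+b_2-b_3-b_4)$. This is non-positive because $g$ is a solution.
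- For the pair $p,a$, it has the form $b_{i'}-b_i-2B\le0$.
- For the pair $p,w$ with $w\in W$, we use Remark 2. If adding $w$ leaves $\sigma$ unchanged, it leaves every $b_i$ unchanged, and the second difference is $0$. Otherwise the first term contributes at most $4B$ and the second at most $-4B$.

All the functions satisfy $|\phi_s|\le13B$. By Property 1, every function
$$f_s(X\cup Z)=\phi_s(X\cup Z)-26B\,\big(|X|+[a\in Z]\big)^2$$
is therefore submodular. The subtracted term is the same on both sides of every link. Remark 1(ii) now gives the required $F$. ∎

### Proof of Proposition 2

(i) Let $S_0=V\cup\{\beta_1,\dots,\beta_m,\omega\}$. Adding the tags $\alpha_j$ and $\beta'_j$ one at a time turns $S_0$ into $\Omega$. Since $S_0$ contains $A_j$ and $\{\beta_j\}$,
$$F(\Omega)-F(S_0)\le\sum_j\big[F(A_j\cup\{\alpha_j\})-F(A_j)\big]+\sum_j\big[F(\{\beta_j,\beta'_j\})-F(\{\beta_j\})\big].$$
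Also $F(B_j\cup\{\beta_j\})+F(\emptyset)\le F(B_j)+F(\{\beta_j\})$ for each $j$. The sum of these inequalities is the claim. If $F$ fits $D(\ell,b)$, the right side of the claim equals $b$.

(ii) Give $\alpha_j$ the weight $-F(A_j)$, give $\beta_j$ the weight $1-F(B_j)$, and give $\beta'_j$ the weight $F(B_j)-2$. Choose the weight of $\omega$ so that $S_0$ has value $0$. This fits every example except possibly $\Omega$. With additive weights, all the inequalities in (i) are equalities. Thus $b=-2m-F(\Omega)$, and $\Omega$ is fitted as well. ∎

## B Proofs for Regression with Outliers

### Proof of Proposition 3

Take an EXPTIME-complete language and its machine from Property 2. Identify inputs with positive integers, and let $x^*$ be the given input. We produce case (a) if $x^*$ is rejected and case (b) if it is accepted. This suffices because EXPTIME is closed under complement.

**The Program.** The program has no auxiliary input. It has a variable $z_K$ for each configuration $K$, and variables $w_{x,j}$ for $x\ge1$ and $0\le j\le x+x^2$. We write $K',K''$ for the successors of $K$, and omit $g$ from the notation. The constraints are
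$$\begin{aligned}
&z_K\le\mathbf 0&&(K\text{ accepting}),\\
&z_K\le z_{K'},\quad z_K\le z_{K''}&&(K\text{ existential}),\\
&z_K\le z_{K'}+z_{K''}&&(K\text{ universal}),\\
&w_{x,j-1}+\theta_2\le w_{x,j}&&(1\le j\le x),\\
&w_{x,j-1}+\theta_3\le w_{x,j}&&(x<j\le x+x^2),\\
&\theta_1\le w_{x,0},\quad w_{x,x+x^2}\le z_{K_x}.
\end{aligned}$$
Consider the parameter values $\theta^*=(1-x^{*2},\,2x^*,\,-1)$.

Suppose that $x^*$ is accepted. The first three lines imply $z_{K_{x^*}}\le0$, and the last three imply $z_{K_{x^*}}\ge1$. All the constraints used are in range $N$, for some $N\ge3$ that is polynomial in the length of $x^*$.

Suppose that $x^*$ is rejected. Let $z_K=0$ for winning $K$ and $z_K=1$ otherwise. Give each $w_{x,j}$ its least permitted value, and give all other strings the value $0$. Then $w_{x,x+x^2}=1-(x-x^*)^2\le z_{K_x}$ for every $x$, so this is a solution. On strings of polynomial length, its values have polynomially many bits.

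**Bundles.** Apply Proposition 1 to the complete directed graph on $\{0\}\cup[M]$, where $M$ is chosen below. Take the samples
$$D(\kappa,0),\quad D(\delta_*,0),\quad D(\tau_i,\theta_i^*),\quad D(-\tau_i,-\theta_i^*)\qquad(i=1,2,3),\tag{5}$$
and the samples $D(\delta_e,0)$ for all arcs $e$. Each sample has its own tags. Let $V'$ be $V$ together with all the tags.

Let $\mathcal P$ be the set of ordered pairs of distinct elements of $[M]$. The *bundle* of $\rho=(c,c')\in\mathcal P$ consists of the examples in (5) and those in $D(\delta_e,0)$ for the six arcs within $\{0,c,c'\}$. By Proposition 1(iii), it has $k$ examples, for a constant $k$ independent of $M$ and $x^*$. Permutations $\pi$ of $[M]$ act on $V'$, and we can write the examples as $(S(\rho,j),y_j)$, $j\in[k]$, so that
$$\pi\big(S(\rho,j)\big)=S(\pi(\rho),j),\tag{6}$$
with labels $y_j$ that do not depend on $\rho$.

**The Sample.** Choose $L$ by Property 4 for $k$ and $\varepsilon/2$. Put $\varepsilon'=\varepsilon/(2(k+1)^L)$ and choose an integer $M=O(N)$ with $M>2^{L+1}LN/\varepsilon'$. The ground set is $V'\times[L]$. For every $(\rho_1,\dots,\rho_L)\in\mathcal P^L$ and every word $(j_1,\dots,j_L)\in[k]^L$, include the example
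$$\Big(\ \bigcup_{l=1}^LS(\rho_l,j_l)\times\{l\},\ \ \sum_{l=1}^Ly_{j_l}\Big).$$
For fixed $\varepsilon$, this sample is computable in polynomial time.

**Rejected Inputs.** Take the function given by Proposition 1(ii), and add a constant so that its value at $\emptyset$ is $1$. Since the tag sets are disjoint, Proposition 2(ii) extends it to a submodular function on $2^{V'}$ that fits every bundle. The sum of $L$ copies of this function fits the whole sample.

Its marginals are bounded in magnitude by a number $\Lambda$ of polynomially many bits, which we can compute in advance. Adding $\Lambda|S|$ to the label of each set $S$ therefore gives a sample with a monotone perfect fit. This change does not affect which examples a submodular function can fit simultaneously, so we ignore it from now on.

**Accepted Inputs.** Suppose that a submodular $F$ fits at least an $\varepsilon$ fraction of the sample. For at least an $\varepsilon/2$ fraction of $\mathcal P^L$, the fitted words have density at least $\varepsilon/2$ in $[k]^L$, and so contain a line. There are fewer than $(k+1)^L$ templates. Hence one template $\lambda$ works for at least an $\varepsilon'$ fraction of $\mathcal P^L$.

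Let $I$ be the set of positions of $*$ in $\lambda$. By averaging, we can fix $\rho_l$ for $l\notin I$ so that $\lambda$ works for at least an $\varepsilon'$ fraction of the tuples $(\rho_l)_{l\in I}$. Call these tuples *good*. Put
$$S^\circ=\bigcup_{l\notin I}S(\rho_l,\lambda_l)\times\{l\},\qquad y^\circ=\sum_{l\notin I}y_{\lambda_l}.$$
Every good tuple satisfies
$$F\Big(S^\circ\cup\bigcup_{l\in I}S(\rho_l,j)\times\{l\}\Big)=y^\circ+|I|\,y_j\qquad\text{for all }j\in[k].\tag{7}$$

Form an undirected graph on $[M]^I$ by joining $(c_l)_l$ to $(c'_l)_l$ whenever $((c_l,c'_l))_l$ is good. It has at least $\varepsilon'(M(M-1))^{|I|}/2$ edges. Repeatedly deleting vertices of small degree leaves a non-empty subgraph with minimum degree at least
$$\varepsilon'(M-1)^{|I|}/2\ \ge\ \varepsilon'2^{-L-1}M^{|I|}\ >\ LNM^{|I|-1}.$$
At most $LM^{|I|-1}$ vertices agree with a given vertex in some coordinate. We can therefore greedily choose a path $\mathbf c^1,\dots,\mathbf c^{N-1}$ in which any two vertices differ in every coordinate.

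For each $l\in I$, choose a permutation $\pi_l$ of $[M]$ with $\pi_l(i)=\mathbf c^i_l$ for $i<N$. For $S\subseteq V'$, define
$$F'(S)=\frac1{|I|}\Big[F\Big(S^\circ\cup\bigcup_{l\in I}\pi_l(S)\times\{l\}\Big)-y^\circ\Big].$$
The map from $S$ to the argument of $F$ preserves unions and intersections, so $F'$ is submodular. By (6) and (7), for each $i\le N-2$ it fits the bundle of $(i,i+1)$ or that of $(i+1,i)$.

These bundles contain (5) and the samples $D(\delta_e,0)$ for all arcs of the cycle $0\to1\to\dots\to N-1\to0$. Proposition 2(i) gives $\eta(F')\le0$ and $\tau_i(F')=\theta_i^*$. By Proposition 1(i), some assignment with parameter values $\theta^*$ satisfies every constraint in range $N$. This is impossible when $x^*$ is accepted. ∎

## C Proofs for Convex Losses and Bounded Range

By Proposition 2, the sample $D(\ell,-2m-1)$ has equally many labels $0$ and $1$, and has the following two properties.

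- If $\ell(F)\ge0$ for every submodular $F$, it is in case (b) of Proposition 4.
- If $\ell(F)<0$ for some submodular $F$, it is in case (a). Indeed, we can scale and shift $F$ so that $\ell(F)=-2m-1$ and $F(\emptyset)=1$.

In both reductions below, the input $x$ is the auxiliary input of the program. The graph $H$ is a single cycle of polynomial length $N$, chosen so that all the listed constraints are in range $N$. The form $\eta$ then has polynomial size. Variables that we do not mention have value $0$.

### Proof of Proposition 4

Take the machine of Property 2. We use constraints that contract errors, so that the errors do not accumulate over a long computation. For the configurations within the space bound for $x$, impose
$$\begin{aligned}
&z_K\le\mathbf 0&&(K\text{ accepting}),\\
&2z_K\le z_{K'},\quad2z_K\le z_{K''}&&(K\text{ existential}),\\
&2w_K\le z_{K'}+z_{K''},\quad2z_K\le w_K&&(K\text{ universal}),
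\end{aligned}$$
together with $\theta_1\le z_{K_x}$. Let $\ell=3\eta-\tau_1$.

Suppose that $x$ is accepted and $F$ is submodular. Take the assignment of Proposition 1(i), and write $\eta$ for $\eta(F)\ge0$. We show by induction that $z_K\le2\eta$ for every winning $K$ reachable from $K_x$.

- If $K$ is accepting, then $z_K\le\eta$.
- If $K$ is existential, then $z_K\le(2\eta+\eta)/2$.
- If $K$ is universal, then $w_K\le5\eta/2$, and so $z_K\le7\eta/4$.

Hence $\tau_1(F)\le3\eta$, that is, $\ell(F)\ge0$.

Suppose that $x$ is rejected. The configurations reachable from $K_x$ form a finite acyclic graph. Give its rejecting configurations the value $1$ and its accepting configurations the value $0$. Working backwards, give its other variables the largest values that their own constraints permit. Variables of unreachable configurations are $0$, which satisfies their constraints because all values are non-negative.

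By induction, $z_K>0$ for every reachable $K$ that is not winning. Setting $\theta_1=z_{K_x}>0$ gives a solution. Proposition 1(ii) then provides a submodular $F$ with $\ell(F)<0$. ∎

### Proof of Proposition 5

**Hardness.** Take the game of Property 3, with a variable $z_u$ for each partial transcript $u$. Impose $z_u\le\mathbf 0$ at accepted complete transcripts, $z_u\le z_{u0}$ and $z_u\le z_{u1}$ at the prover's moves, and $2z_u\le z_{u0}+z_{u1}$ at coin tosses. Add $\theta_1\le z_{\mathrm{root}}$, and let $\ell=(d+2)\eta-\tau_1$.

If $x$ is in the language, take any submodular $F$ and the assignment of Proposition 1(i). Induction along a perfect strategy gives $z_u\le(d-|u|+1)\eta(F)$. Thus $\ell(F)\ge0$, and every submodular function has mean squared error at least $1/4$ on $D(\ell,-2m-1)$.

Otherwise, let $z_u$ be the least probability of rejection from $u$, and let $\theta_1=1/2$. This is a solution with values in $[0,1]$, so Proposition 1(ii) gives a polynomially bounded function on which $\ell$ equals $-1/2$. By Proposition 2(ii), the sample has a perfect fit $F$ with $F(\emptyset)=1$ and $|F|\le B'$, for a known polynomial $B'\ge1$.

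Apply the map
$$y\ \longmapsto\ \frac{y-1+2B'|S|}{2B'(n+1)}$$
to the label, and to the function value, at each set $S$. This is a bijection on submodular functions, and the new labels lie in $[0,1]$. In the second case, the perfect fit becomes monotone with range in $[0,1]$. In the first case, every submodular function has error at least $1/(4B'(n+1))^2$. Adding polynomially many elements that occur in no example makes this at least $n^{-c}$ for the new $n$.

**Algorithm.** Part (i) also gives membership in PSPACE for part (ii). We use multiplicative weights [Arora et al., 2012] in polynomial space, in the manner of Jain et al. [2011]. Assume $\varepsilon\le1$. Put $\xi=1/\lceil10n^2/\varepsilon\rceil$ and $\nu=\xi/4$.

For $\lambda\in\{0,\xi,2\xi,\dots,1\}$, consider the following constraints $c_i(F)\le0$: each second difference is non-positive, the mean squared error is at most $\lambda$, and, in the monotone case, each marginal is non-negative. There are $E\le n^22^n+1$ constraints. Each $c_i$ is convex, is a sum of functions of single values $F(S)$, and satisfies $|c_i|\le2$ when $F$ has range in $[0,1]$.

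For $t=1,\dots,T$, where $T=\lceil4\log_2(2E)/\xi^2\rceil$, define
$$w_i^t=\prod_{s<t}\big(1+\nu c_i(F_s)\big).$$
Let $F_t$ minimise $\sum_iw_i^tc_i(F)$ over the functions with values in $\{0,\nu,2\nu,\dots,1\}$. The minimisation separates over the sets $S$, and we break ties towards the smaller value. Each $F_t(S)$ is computable exactly from polynomially many values of earlier iterates. A recursion of depth $T$ therefore evaluates the average $\bar F=\frac1T\sum_tF_t$ in polynomial space.

Suppose that $\lambda\ge\mathrm{OPT}$. Rounding an optimal function to the grid gives $c_i\le\xi$ for all $i$. Hence the total weight grows by a factor of at most $1+\nu\xi$ in each round. Since $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$, every $i$ satisfies
$$\nu\sum_tc_i(F_t)-4\nu^2T\le\ln E+\nu\xi T.$$
By convexity, $c_i(\bar F)\le3\xi$ for all $i$. This condition can be checked in polynomial space. Take the least $\lambda$ for which it holds, so that $\lambda\le\mathrm{OPT}+\xi$.

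Finally, define
$$\hat F(S)=\frac{\bar F(S)+3\xi\,|S|\,(2n-|S|)}{1+3\xi n^2}.$$
The function $|S|(2n-|S|)$ takes values in $[0,n^2]$, has marginals at least $1$, and has second differences $-2$. Thus $\hat F$ is submodular with range in $[0,1]$, and is monotone when required. Moreover $|\hat F-\bar F|\le3\xi n^2$. The error of $\hat F$ is therefore at most $\lambda+3\xi+6\xi n^2\le\mathrm{OPT}+\varepsilon$. ∎
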